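# Recovering the Gaussian cores of elliptical data beyond the breakdown point

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptical observation is a Gaussian vector, its *core*, multiplied by an unknown scalar. Drašković and Pascal used the cores as an unobservable device to explain why $M$-estimators behave like Wishart matrices. This paper shows that in high dimension cores can be constructed from the data, even when most of the data are outliers.

Given $K$ vectors in dimension $m$, call *population* any elliptical law centered at zero that accounts for at least a fraction $\alpha$ of them. The other vectors are arbitrary. Fix $\alpha>0$, and let $m$ and $K/m$ be large enough. A polynomial-time procedure returns a single function that estimates the squared Mahalanobis distance of a new observation, for all populations at once and up to one scale factor per population. Its mean relative error is $O(1/m+1/\sqrt K)$. Rescaling the observation with this function gives a vector within total variation $O(1/\sqrt m+\sqrt{m/K})$ of a Gaussian. Both rates are minimax optimal for real data with arbitrary textures. No moment, conditioning or separation assumption is made. In particular, robust estimation in centered elliptical mixtures with weights bounded below reduces to the Gaussian problem, with an additional contamination of order $1/\sqrt m$.

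## I. Introduction

Covariance-based signal processing is usually designed and calibrated for Gaussian data. Elliptical distributions are the standard model when the noise is impulsive, and the estimators of Maronna [2] and Tyler [3] then replace the sample covariance matrix (SCM). The question is how much of the Gaussian theory survives.

Drašković and Pascal [1] approached this question by attaching a fictitious Gaussian core to each observation. They computed the asymptotic covariance of the difference between an $M$-estimator and the SCM of the cores. For Tyler's and Student's estimators, its leading coefficient is of order $1/m$. Related approximations hold when $m$ grows with $K$ [4]–[6], and Tyler's estimator has Gaussian-type error bounds [7], [8]. These results concern one uncontaminated population. They cannot extend to a fixed proportion of arbitrary outliers, because such $M$-estimators have breakdown point at most $1/m$ [2], [9].

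With a small proportion of outliers, the scatter matrix can be estimated by matrix depth, in exponential time [10]. It can also be estimated in polynomial time under conditions on the dimension and the effective rank [11]. When outliers are the majority, no single estimate can be right, and one has to return a list. Such list estimators exist for Gaussian data [12], [13], as do robust estimators of arbitrary Gaussian mixtures [14]. Their analysis uses moment properties that a general elliptical law does not have.

This paper makes the comparison with Gaussian cores into an operation on the data. There are three contributions.

First, Mahalanobis distances remain estimable beyond the breakdown point, *without a list*. The scatter matrix cannot be determined, and in general the population that produced a given point cannot be determined either. Nevertheless, one computable function gives the distances within every population, up to scale, to a relative accuracy that reaches $1/m$.

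Second, this accuracy is finer than the $1/\sqrt m$ fluctuation of a Gaussian radius. One rescaling rule therefore makes all the populations nearly Gaussian. Its minimax error is determined, up to constants depending on $\alpha$, for every $\alpha\in(0,1)$.

Third, Gaussian methods that tolerate a small contamination can then be applied unchanged. For example, the shape matrices of a centered elliptical mixture with weights bounded below can be estimated in polynomial time, without separation. The error vanishes as the dimension grows and the contamination decreases.

Several ingredients come from earlier work. Radial Gaussianization of a single elliptical law appears in [15]. Determinant-normalized Mahalanobis distances are compared for clustering in [16]. Our preliminary list is built by filtering and splitting, as in [13], [17], [18], combined with frame scaling [19] and the removal of overloaded subspaces [20]. The main new ingredient is a cyclic trace inequality, which allows the list to be collapsed into one function.

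Section II describes the model. Section III states and discusses the results, and Section IV concludes. The main proofs are in the appendices.

*Notations.* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the Loewner order. The total variation distance is $d_{TV}$, and $t_-=\max(-t,0)$. Scalar functions act on symmetric matrices through their eigenvalues. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ denotes a constant of the form $(2/\alpha)^{C/\alpha}$. Their values may change between occurrences. Running times count exact arithmetic operations and symmetric eigendecompositions.

## II. Problem formulation

### A. Elliptical distributions and Gaussian cores

A centered elliptical vector in $\mathbb R^m$ with scatter matrix $M\succ0$ has the form
$$z=\sqrt Q\,M^{1/2}u,$$
where $u$ is uniform on the unit sphere and $Q>0$. We call $Q$ the texture and allow it to be arbitrary, even dependent on $u$. The squared Mahalanobis distance is $\Delta_M^2(z)=z^TM^{-1}z=Q$.

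A *Gaussian core* of $z$ is any vector $x=R\,M^{1/2}u$, where $R\sim\chi_m$ is independent of $u$. It lies on the ray through $z$ and has law $N(0,M)$. Cores are not unique, and recovery means producing one of them. If $M$ were known, $Rz/\Delta_M(z)$ would do. Since $M$ is identified only up to scale, one factor per population is necessarily left free.

A circular complex elliptical vector in $\mathbb C^m$ is a real elliptical vector in $\mathbb R^{2m}$, and its cores are circular complex normal. All the upper bounds below thus cover the complex setting of [1].

### B. Hidden populations

The data are nonzero vectors $z_1,\dots,z_K\in\mathbb R^m$.

**Definition II.1.** The data *contain the population $M$ at level $\alpha$* if there are i.i.d. uniform unit vectors $u_1,\dots,u_K$ and a set $S$, with $|S|\ge\alpha K$, such that $z_k$ is a positive multiple of $M^{1/2}u_k$ for every $k\in S$.

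The set $S$, the multiples and the other data points may be chosen by an adversary who sees all the $u_k$. The same data may contain several populations, each with its own $u_k$ and $S$. A *new observation* from $M$ is a positive multiple of $M^{1/2}u$, where $u$ is uniform and independent of all the preceding variables.

### C. Tyler's estimator

For weights $w_k\ge0$, write $w(J)=\sum_{k\in J}w_k$, and let $|w|$ be the total weight. Suppose that the points of positive weight span $\mathbb R^m$. The deterministic polynomial-time algorithm of [19, Theorem 2.4] returns one of two objects. The first is a set $J$ of points of positive weight such that
$$m\,w(J)>|w|\,\dim\operatorname{span}\{z_k:k\in J\}.\tag{1}$$
The second is an invertible matrix $W$ such that the vectors $v_k=Wz_k/\|Wz_k\|$ satisfy
$$\Big\|\frac m{|w|}\sum_k w_kv_kv_k^T-I\Big\|_F\le1.\tag{2}$$

To obtain this form, run that algorithm with marginals $mw_k/|w|$ and precision $K^{-1/2}$. In the second case its leverage scores $\tau_k$ satisfy $\sum_k\tau_kv_kv_k^T=I$ and are within $\ell^1$ distance $1$ of the marginals. Thus $(W^TW)^{-1}$ is an approximate weighted Tyler estimator.

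## III. Main contribution

### A. Mahalanobis distances and Gaussian cores

**Theorem III.1.** *Let $\alpha\in(0,1]$ and $\min(m,K/m)\ge C_\alpha$. From the data and $\alpha$, a deterministic procedure computes, in time polynomial in $K$, a function*
$$\widehat\Delta^2(z)=\min_j z^TB_jz$$
*defined by at most $\lceil2/\alpha\rceil$ positive definite matrices.*

*Let $M$ be any population contained in the data at level $\alpha$. With probability at least $1-Ce^{-cm}$, there is $\sigma>0$, depending on $M$ and the data, for which the relative error*
$$e(z)=\left|\frac{\widehat\Delta^2(z)}{\sigma\Delta_M^2(z)}-1\right|$$
*satisfies*
$$\mathbb E\big[e(z)\mid\text{data}\big]\le C_\alpha\Big(\frac1m+\frac1{\sqrt K}\Big)\tag{3}$$
*for a new observation $z$ from $M$, and*
$$\frac1{|S|}\sum_{k\in S}e(z_k)\le C_\alpha\Big(\frac1m+\frac mK\Big).\tag{4}$$

Now draw independent $\chi_m$ variables $R,R_1,\dots,R_K$, and put
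$$y=\frac{R\,z}{\widehat\Delta(z)},\qquad y_k=\frac{R_k\,z_k}{\widehat\Delta(z_k)}.\tag{5}$$
This rule uses neither $M$ nor any label.

**Theorem III.2.** *Under the assumptions of Theorem III.1, one can define i.i.d. $N(0,M)$ vectors $x_k=R_k'M^{1/2}u_k$, $1\le k\le K$, on an extension of the probability space, such that the following holds with probability at least $1-Ce^{-cm}$.*

*(a) For a new observation from $M$,*
$$d_{TV}\big(\mathcal L(y\mid\text{data}),\,N(0,M/\sigma)\big)\le C_\alpha\Big(\frac1{\sqrt m}+\sqrt{\frac mK}\Big).$$

*(b) The equality $y_k=x_k/\sqrt\sigma$ holds for all $k\in S$, except for a fraction at most $C_\alpha(m^{-1/2}+m^{3/2}/K)$ of them.*

*Proof.* Both theorems are proved in Appendix D.

**Remark III.1.** The dependence on $\alpha$ can be made polynomial. If Step 3 below is omitted, the left sides of (3) and (4) are both at most $C\alpha^{-17}(1/m+m/K)$, as soon as $\min(m,K/m)\ge C\alpha^{-5}$. This is also proved in Appendix D.

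### B. Optimality

A *rescaling rule* is any procedure, possibly randomized and of unlimited cost, that receives the data and a new observation $z$ and returns a positive multiple $y$ of $z$. Its loss on a population is
$$\eta(M)=\inf_{\sigma>0}d_{TV}\big(\mathcal L(y\mid\text{data}),\,N(0,M/\sigma)\big).$$
Let $\mathcal R=\inf\sup\mathbb E\,\eta(M)$. The infimum is over rules. The supremum is over real matrices $M\succ0$, textures, and data containing $M$ at level $\alpha$.

**Theorem III.3.** *If $0<\alpha<1$ and $\min(m,K/m)\ge C_\alpha$, then*
$$c\Big(\frac{1-\alpha}{\sqrt m}+\sqrt{\frac mK}\Big)\le\mathcal R\le C_\alpha\Big(\frac1{\sqrt m}+\sqrt{\frac mK}\Big).$$
*Moreover, every estimator of the squared distance of a new observation has worst-case expected relative error at least $c\big((1-\alpha)/m+1/\sqrt K\big)$, even when $\sigma$ is chosen optimally given $M$ and the data.*

*Proof.* See Appendix E.

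### C. Construction of the estimator

Set
$$L=\lceil2/\alpha\rceil,\qquad\kappa=2^{15}\alpha^{-4},\qquad\lambda=C_0(1+m^2/K),$$
where $C_0\ge2$ is the constant of Lemma A.1. A matrix $B\succ0$ is *$D$-good for $M$* if, for some $s>0$, the matrix $N=sB^{1/2}MB^{1/2}$ satisfies
$$\|N-I\|_F\le D,\qquad\|N\|\le\kappa.\tag{6}$$
This property does not depend on the scale of $B$.

**Step 1: candidates.** Tyler's estimator is fitted repeatedly while the data are split and downweighted.

**Proposition III.4.** *Let $\min(m,K/m)\ge C\alpha^{-5}$. The procedure of Appendix B returns at most $L$ matrices in polynomial time. For each population $M$ at level $\alpha$ whose vectors $u_k$ satisfy (R1)–(R4) of Lemma A.1, one of these matrices is $D_0$-good for $M$. Here $D_0\le C\alpha^{-7}\sqrt\lambda$ is explicit, and one can take $\operatorname{tr}N=m$.*

**Step 2: alignment.** The minimum of the quadratic forms is useful only if their relative scales are right. For exact precision matrices, unit determinants would be the natural choice. But (6) allows a few eigenvalues of $N$ to be arbitrarily small, so it gives no control of the determinant. We use instead
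$$\theta(t)=\min(\sqrt t-1,\,L),\qquad\Theta(B,B')=\theta\big(B^{-1/2}B'B^{-1/2}\big).$$

**Theorem III.5.** *Let $B_1,\dots,B_\ell$ be positive definite, with $\ell\le L$, and put $B_{\ell+1}=B_1$. Then*
$$\sum_{i=1}^\ell\operatorname{tr}\Theta(B_i,B_{i+1})\ge0.\tag{7}$$
*Consequently, the $B_i$ can be multiplied by positive scalars, computable in polynomial time, so that*
$$\operatorname{tr}\Theta(B_i,B_j)\ge0\quad\text{for all }i,j.\tag{8}$$

*Proof.* See Appendix C.

**Step 3: merging.** Start with $D=D_0$ and a list satisfying (8). Suppose that some pair $i\ne j$ has $\|\Theta(B_i,B_j)\|_F<2(L+2)D$. Diagonalize the two quadratic forms in a common basis, and replace the pair by its entrywise minimum in that basis. Replace $D$ by $(4L+9)D$, restore (8), and repeat until no such pair remains.

The final list defines $\widehat\Delta^2$. If Step 1 returns nothing, take $\widehat\Delta^2(z)=\|z\|^2$.

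*Proof sketch of Theorem III.1.* Let $B_a$ be good for $M$, and let $t=\|\Theta(B_a,B_j)\|_F$ for another candidate $B_j$. Work in units where squared distances are of order $m$. By (8), the excess of the $j$th form over the $a$th is bounded below by a variable with mean at least $t^2/2$ and variance $O(t^2)$. The expected negative part of such a variable is $O(1)$, whatever the value of $t$. A wrong candidate therefore lowers the minimum by a relative amount $O(1/m)$ on average.

### D. Application to elliptical mixtures

**Corollary III.6.** *Let $P_1,\dots,P_r$ be centered elliptical laws with arbitrary scatter matrices $M_j\succ0$ and arbitrary positive textures. Suppose that*
$$d_{TV}\Big(P,\sum_j\pi_jP_j\Big)\le\varepsilon\le\alpha,\qquad\min_j\pi_j\ge3\alpha,\qquad m\ge C_\alpha.$$
*Compute $\widehat\Delta$ from $K=m^2$ i.i.d. draws from $P$.*

*(a) With probability at least $1-Cre^{-cm}$, there are $\sigma_j>0$ such that (5) maps further independent draws from $P$ to conditionally i.i.d. vectors whose law is within*
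$$\varepsilon'=\varepsilon+C_\alpha/\sqrt m$$
*of $\sum_j\pi_jN(0,M_j/\sigma_j)$ in total variation.*

*(b) For fixed $r$ and $\alpha$, polynomially many samples and polynomial time suffice to compute at most $r$ Gaussian laws such that, with high probability, each $N(0,M_j/\sigma_j)$ is within total variation $O\big((\varepsilon+m^{-1/2})^{a_r}\big)$ of one of them. Here $a_r>0$ depends only on $r$. As in [14], the time also depends polynomially on the bit size of the parameters.*

*Proof.* Replace any zero observation by a fixed nonzero vector. Under a maximal coupling of $P$ with the mixture, a draw from $P$ coincides with a draw from component $j$ with probability at least $\pi_j-\varepsilon\ge2\alpha$. By Chernoff's bound, the data contain $M_j$ at level $\alpha$, except with probability $e^{-\alpha K/4}$. Apply Theorem III.2(a) to each component. A Markov kernel does not increase total variation, which gives (a).

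For (b), we use [14, Theorem 1.6]. Given $m^{O(r)}\operatorname{poly}_r(1/\varepsilon')$ samples from a law within $\varepsilon'$ of a mixture of $r$ Gaussians, that algorithm returns at most $r$ components in polynomial time. With high probability, every true component, outside a set of total weight $O(\varepsilon'^{a_r})$, is within $O(\varepsilon'^{a_r})$ of a returned one. If this weight bound is below $3\alpha$, the exceptional set is empty. Otherwise (b) holds trivially after enlarging its constant. ∎

### E. Discussion

1. Theorem III.2(b) is an observable form of the comparison made in [1]. Suppose that $S$ is independent of the $u_k$. Then $\sigma\sum_{k\in S}y_ky_k^T$ agrees term by term with a matrix that is exactly Wishart given $S$, apart from the stated fraction of terms. The procedure does not know $S$.

2. Corollary III.6(a) is a reduction. Any estimator or test whose guarantee holds for centered Gaussian mixtures under total variation contamination $\varepsilon'$ can be run on the rescaled data.

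3. For fixed $\alpha$, the error in Theorem III.2(a) tends to zero as soon as $m\to\infty$ and $K/m\to\infty$. This is far below the order $m^2$ samples needed to estimate one Gaussian law in total variation.

4. The results have limits. The center is known and common to all populations. The constants are large, and no numerical performance is claimed. We do not know whether $m/K$ can be replaced by $1/\sqrt K$ in (4). Theorem III.3 concerns rescaling rules, so it does not show that the term $m^{-1/2}$ in Corollary III.6(b) is necessary.

## IV. Conclusions

In high dimension, Gaussian cores can be produced from heavily contaminated, centered elliptical data. A single polynomial-time rule does this for every population holding a fixed share of the sample, and its error on new observations has the optimal order. Robust Gaussian procedures then carry over to arbitrary textures, at the cost of a vanishing additional contamination. Populations with different unknown centers are the natural next case.

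## Appendix A. Regularity of uniform directions

Let $u$ be uniform and $A$ symmetric, with traceless part $A_0$. Then
$$\mathbb E(m\,u^TAu-\operatorname{tr}A)^2=\frac{2m}{m+2}\|A_0\|_F^2,\qquad\|m\,u^TAu-\operatorname{tr}A\|_{\psi_1}\le C\|A_0\|_F.\tag{9}$$
The first identity follows from the fourth moments of $u$. For the subexponential bound, write $u=g/\|g\|$ with $g\sim N(0,I)$. Then $m\,u^TA_0u=\mathbb E[g^TA_0g\mid u]$, and Jensen's inequality reduces the claim to the Gaussian case.

**Lemma A.1.** *There is an absolute constant $C_0$ such that, for $m\ge4$ and $K\ge Cm/\alpha^2$, the following hold with probability at least $1-Ce^{-cm}$.*

- *(R1) Any $m$ of the $u_k$ are linearly independent.*
- *(R2) $\frac1K\sum_k(m\,u_k^TAu_k-\operatorname{tr}A)^2\le\lambda\|A\|_F^2$ for every symmetric $A$.*
- *(R3) For every unit vector $f$, at most $\alpha K/8$ indices satisfy $\sqrt m\,|f^Tu_k|\le\alpha/16$.*
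- *(R4) $\frac mK\sum_ku_ku_k^T\preceq2I$.*

*Proof.* (R1) holds almost surely. (R4) is the standard bound for isotropic subgaussian vectors [23, Theorem 4.6.1].

The density of $\sqrt m\,f^Tu$ is at most $1/2$, so each slab in (R3) has probability at most $\alpha/16$. Slabs have VC dimension $O(m)$. By [23, Theorem 8.3.23] and the bounded differences inequality, their empirical frequencies deviate by at most $C\sqrt{m/K}\le\alpha/16$, uniformly, with probability $1-e^{-m}$.

For (R2), we use [22, Theorem 1]. Consider $n\ge d$ independent vectors in $\mathbb R^d$, of norm $O(\sqrt d)$, whose unit marginals have bounded $\psi_1$ norm. That theorem states that their empirical second moment matrix is within $C\sqrt{d/n}$ of its mean in operator norm, with probability at least $1-2e^{-c\sqrt d}$.

Apply it to the traceless matrices $mu_ku_k^T-I$, with $d=m(m+1)/2-1$ and $n=\max(K,d)$, adding independent copies if $K<d$. Their norms are at most $m$, and (9) controls their marginals and their covariance. The unnormalized sum in (R2) is therefore at most $C\max(K,d)\|A\|_F^2$. ∎

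## Appendix B. Proof of Proposition III.4

### 1. The procedure

Set
$$\omega=4\kappa\sqrt\lambda,\qquad h=9\omega/\alpha,\qquad p=\lceil4/\alpha\rceil,\qquad\Lambda=40(4p+1)^2h^2/\alpha,$$
$$\gamma=\frac{80\kappa\lambda}{\alpha m},\qquad D_0=\sqrt{8\Lambda/\alpha}+\frac{8\sqrt{m\gamma}}\alpha.$$
Then $D_0\le C\alpha^{-7}\sqrt\lambda$. The assumption on $m$ and $K$ gives $1/m\le\gamma\le1$ and $K\ge20m/\alpha^2$.

A *cell* is a weight vector $w\in[0,1/K]^K$. It may carry a *fit* $(W,w^0)$, where $W$ satisfies (2) for earlier weights $w^0\ge w$. Start with one cell $w\equiv1/K$ and no fit. To each unfinished cell, apply the first applicable rule below, and repeat.

1. **Discard.** If $|w|<\alpha/2$, or if the support does not span $\mathbb R^m$, delete the cell.

2. **Fit.** If the cell has no fit, or if $|w^0|-|w|>\gamma$, call the algorithm of Section II-C. If it returns $J$, set the weights on $J$ to zero. Otherwise store $W$ and $w^0=w$.

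For the remaining rules, let $q_k=m\,v_k^TAv_k$ and let $\bar q$ be its $w$-weighted mean. Choose the symmetric matrix $A$, with $\|A\|_F=1$, that maximizes $\sum_kw_k(q_k-\bar q)^2$. This is an eigenvalue problem. Let $a$ be the largest number with $w\{q<a\}\le\alpha/8$, and let $b$ be the smallest with $w\{q>b\}\le\alpha/8$. Then $a\le b$, and both $w\{q\le a\}$ and $w\{q\ge b\}$ exceed $\alpha/8$.

3. **Stop.** If $\sum_kw_k(q_k-\bar q)^2\le\Lambda$, output $W^TW$. The cell is finished.

4. **Split.** If $b-a>4hp$, then $(a,b)$ contains $p$ disjoint open intervals of length $4h$. One of them has weight at most $\alpha/4$. Let $t$ be its midpoint, and replace the cell by $w1_{q\le t}$ and $w1_{q>t}$. Both inherit the fit.

5. **Filter.** Otherwise, put $s_k=(q_k-a)^2$ and replace $w_k$ by $w_k(1-s_k/s_{\max})$, where $s_{\max}$ is the maximum over the support.

Cells have disjoint supports, so there are at most $K$ splits and at most $2/\alpha$ outputs. Each filter step, and each removal of a set $J$, sets a positive weight to zero. A new fit is needed only after the weights change. The procedure thus takes $O(K)$ steps.

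### 2. Properties of a fit

Fix a population satisfying (R1)–(R4), and a fit with $w^0(S)\ge\alpha/2$. Let $F$ be the positive multiple of $WM^{1/2}$ with $\|F\|_F^2=m$, and put $N=FF^T$. For $k\in S$, we have $v_k=Fu_k/\|Fu_k\|$.

**Lemma B.1.** *One has $\|N\|\le\kappa$. The set $X=\{k\in S:\|Fu_k\|^2<1/2\}$ satisfies $|X|/K\le\alpha\gamma/20$. For every symmetric $A$ with $\|A\|_F=1$,*
$$\frac1K\sum_{k\in S\setminus X}(m\,v_k^TAv_k-\mu)^2\le\omega^2,\qquad\text{where }\mu=\operatorname{tr}(AN).\tag{10}$$

*Proof.* Take unit vectors $f,f'$ with $F^Tf'=\|F\|f$. By (R4), the average of $\|Fu_k\|^2$ is at most $2$. Hence at most $\alpha K/8$ indices have $\|Fu_k\|^2>16/\alpha$. Remove these indices and those excluded by (R3). The rest of $S$ has $w^0$-weight at least $\alpha/4$. By (2) and $|w^0|\le1$,
$$2\ge m\sum_{k\in S}w_k^0(f'^Tv_k)^2=\|N\|\sum_{k\in S}w_k^0\,\frac{m(f^Tu_k)^2}{\|Fu_k\|^2}\ge\|N\|\,\frac\alpha4\Big(\frac\alpha{16}\Big)^3.$$
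Thus $\|N\|\le\kappa$, and $\|N\|_F^2\le\kappa m$.

Applying (R2) to $F^TF$ gives $|X|/K\le4\lambda\kappa/m=\alpha\gamma/20$.

Finally, the matrix $A'=F^T(A-\frac\mu mI)F$ is traceless, and $\|A'\|_F\le\kappa+\|N\|_F^2/m\le2\kappa$. For $k\in S$,
$$(m\,v_k^TAv_k-\mu)\,\|Fu_k\|^2=m\,u_k^TA'u_k.$$
So (R2) bounds the left side of (10) by $16\kappa^2\lambda=\omega^2$. ∎

Suppose that the current weights also satisfy $w(S)\ge\alpha/2$. Then $w(S\setminus X)\ge3\alpha/8$. By (10),
$$w\{k\in S\setminus X:|q_k-\mu|\ge h\}\le\frac{\alpha^2}{81},\qquad\text{hence}\qquad w\{|q-\mu|<h\}>\frac\alpha4.\tag{11}$$
In particular, $a-h<\mu<b+h$.

### 3. The population survives

Follow one cell from the start. At each split, choose the side containing $\mu$. As long as $w(S)\ge\alpha/2$, the cell is not discarded: its support contains at least $\alpha K/2\ge m$ points of $S$, which span by (R1). The weight of $S$ can decrease in four ways.

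*Removal of $J$.* The dimension in (1) is less than $m$. By (R1), $|J\cap S|$ is at most this dimension. The loss is therefore at most $\frac{2m}{\alpha K}w(J)$. The total over all such removals is at most $2m/(\alpha K)\le\alpha/10$.

*Points of the current set $X$.* The cell loses weight more than $\gamma$ between two successive fits. There are thus at most $2/\gamma$ fits, and these losses total at most $\alpha/10$.

*Splits, outside $X$.* By the second bound in (11), $(\mu-h,\mu+h)$ is not contained in the chosen interval. Hence $|\mu-t|>h$, and the loss is at most $\alpha^2/81$. Each split removes weight at least $\alpha/8$ from the cell, so there are at most $8/\alpha$ splits. The total is less than $\alpha/10$.

*Filters, outside $X$.* Here $|\mu-a|\le(4p+1)h$. Therefore
$$\sum_{k\in S\setminus X}w_ks_k\le2\omega^2+2(4p+1)^2h^2\le\frac{\alpha\Lambda}{10},\qquad\text{whereas}\qquad\sum_kw_ks_k>\Lambda.$$
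The loss is at most $\alpha/10$ times the weight removed from the cell, so it totals at most $\alpha/10$.

By induction on the steps, $w(S)\ge3\alpha/5$ throughout. The cell being followed therefore reaches Rule 3.

### 4. Accuracy at termination

Let $\Sigma=\frac m{|w|}\sum_kw_kv_kv_k^T$, and define $\Sigma^0$ in the same way from $w^0$. For any symmetric $A$ of unit norm, $\bar q=\operatorname{tr}(A\Sigma)$. The stopping rule and (10) give
$$\frac{3\alpha}8(\mu-\bar q)^2\le2\omega^2+2\Lambda\le3\Lambda.$$
Hence $\|N-\Sigma\|_F\le\sqrt{8\Lambda/\alpha}$.

Next, let $E=m\sum_k(w_k^0-w_k)v_kv_k^T$. We have $0\preceq E\preceq2I$ and $\operatorname{tr}E\le m\gamma$, so $\|E\|_F\le\sqrt{2m\gamma}$. Moreover,
$$|w|(\Sigma-I)=|w^0|(\Sigma^0-I)+(|w^0|-|w|)I-E.$$
The right side has Frobenius norm at most $1+\gamma\sqrt m+\sqrt{2m\gamma}\le4\sqrt{m\gamma}$. Since $|w|\ge\alpha/2$, we obtain $\|N-I\|_F\le D_0$.

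For $B=W^TW$, the matrix $N$ is orthogonally conjugate to a multiple of $B^{1/2}MB^{1/2}$. So $B$ is $D_0$-good for $M$. ∎

## Appendix C. Proof of Theorem III.5

Let $t_{i,1}\le\dots\le t_{i,m}$ be the eigenvalues of $B_i^{-1}B_{i+1}$. Let $r_i$ be the number of them exceeding $(L+1)^2$, and put $r=\sum_ir_i$. We use three facts: $\theta\ge-1$ everywhere, $\theta=L$ above $(L+1)^2$, and $\theta(t)\ge\frac12\log t$ for $t\le(L+1)^2$.

If $r\ge m$, the sum in (7) is at least $Lr-\ell m\ge0$.

Suppose that $r<m$. Let $V_i$ be the span of the eigenvectors of $B_i^{-1}B_{i+1}$ associated with its $m-r_i$ smallest eigenvalues. Choose a subspace $V\subset\bigcap_iV_i$ of dimension $m-r$. Let $t'_{i,1}\le\dots\le t'_{i,m-r}$ be the generalized eigenvalues of the two quadratic forms restricted to $V$.

The subspace $V$ has codimension $r-r_i$ in $V_i$. Cauchy interlacing therefore gives
$$t'_{i,j}\le t_{i,j+r-r_i}\le(L+1)^2,\qquad1\le j\le m-r.$$
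Treat separately the $r-r_i$ smallest eigenvalues, the next $m-r$, and the $r_i$ largest. This yields
$$\operatorname{tr}\Theta(B_i,B_{i+1})\ge-(r-r_i)+\frac12\log\frac{\det(B_{i+1}|_V)}{\det(B_i|_V)}+Lr_i.$$
The logarithms cancel around the cycle. The sum is at least $(L+1-\ell)r\ge0$, which proves (7).

The passage to (8) is the usual construction of a potential from cyclic monotonicity [21]. The function $\beta\mapsto\operatorname{tr}\Theta(B_i,e^\beta B_j)$ is continuous. It increases from $-m$ to $Lm$, strictly until it reaches $Lm$, so it has a unique zero $\beta_{ij}$. The matrices $e^{\phi_i}B_i$ satisfy (8) exactly when
$$\phi_j-\phi_i\ge\beta_{ij}\qquad\text{for all }i,j.$$

Such a system is solvable unless the $\beta_{ij}$ have a positive sum along some simple cycle. Suppose that they do, and let $\bar\beta>0$ be their mean along that cycle. Choose $\phi$ on the cycle with increments $\beta_{ij}-\bar\beta$. Every trace along the rescaled cycle is then negative, contradicting (7).

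For the computation, the function defining $\beta_{ij}$ is piecewise linear in $e^{\beta/2}$. The system is solved by the Bellman–Ford algorithm, in multiplicative form. ∎

## Appendix D. Proofs of Theorems III.1 and III.2

We work on the event of Lemma A.1.

### 1. Merging preserves goodness

Suppose that $B_i$ and $B_j$ are merged into $B'$. Then
$$B'=B_i^{1/2}EB_i^{1/2},\qquad E=\min\big(B_i^{-1/2}B_jB_i^{-1/2},\,1\big).$$
If $B_i$ is $D$-good with matrix $N$, the corresponding matrix for $B'$ is orthogonally conjugate to $N'=E^{1/2}NE^{1/2}$. Since $E\preceq I$, we have $\|N'\|\le\kappa$. Since $|\min(t,1)-1|\le2|\theta(t)|$,
$$\|N'-I\|_F\le D+\|E-I\|_F\le D+2\|\Theta(B_i,B_j)\|_F\le(4L+9)D.$$
The same argument applies when $B_j$ is the good matrix, because $|\min(1/t,1)-1|\le2|\theta(t)|$.

There are fewer than $L$ merges. The final list thus contains a matrix $B_a$ that is $D$-good for $M$, with
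$$D\le(4L+9)^LD_0\le C_\alpha\sqrt\lambda.$$
The assumption on $m$ and $K/m$ ensures that $D\le\sqrt m/2$.

### 2. Proof of Theorem III.1

Take $s$ and $N$ from (6) for $B_a$. Put $F=\sqrt s\,B_a^{1/2}M^{1/2}$, so that $FF^T=N$. Put also $H_j=B_a^{-1/2}B_jB_a^{-1/2}$. If $z$ is a positive multiple of $M^{1/2}u$, then
$$ms\,\frac{\widehat\Delta^2(z)}{\Delta_M^2(z)}=m\|Fu\|^2+\min_j\,m\,(Fu)^T(H_j-I)(Fu).\tag{12}$$

For $j\ne a$, define
$$\Theta_j=\theta(H_j),\qquad G_j=2\Theta_j+\Theta_j^2,\qquad Y_j=m\,u^TF^TG_jFu.$$
Since $(1+\theta(t))^2\le t$, we have $H_j-I\succeq G_j$. Also $H_a=I$. The minimum in (12) therefore lies between $-\sum_{j\ne a}(Y_j)_-$ and $0$.

We have $\|G_j\|_F\le(L+2)\|\Theta_j\|_F$, and (8) gives $\operatorname{tr}G_j\ge\|\Theta_j\|_F^2$. As no further merge is possible,
$$\mu_j:=\operatorname{tr}(G_jN)\ge\|\Theta_j\|_F^2-(L+2)D\|\Theta_j\|_F\ge\tfrac12\|\Theta_j\|_F^2>0.$$

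Let $\nu$ be any probability measure on the sphere such that
$$\int(m\,u^TAu-\operatorname{tr}A)^2\,d\nu\le\lambda_\nu\|A\|_F^2\quad\text{for all symmetric }A.$$
For $\mu>0$, one has $Y_-\le(Y-\mu)^2/(4\mu)$. Together with $\|F^TG_jF\|_F\le\kappa\|G_j\|_F$, this gives
$$\int(Y_j)_-\,d\nu\le\tfrac12\lambda_\nu\kappa^2(L+2)^2.$$
Taking $A=F^TF-I$ gives
$$\int\big|m\|Fu\|^2-\operatorname{tr}N\big|\,d\nu\le\sqrt{\lambda_\nu}\,D.$$

Finally, $\operatorname{tr}N\ge m-\sqrt m\,D\ge m/2$. With $\sigma=\operatorname{tr}N/(ms)$, which does not depend on $\nu$, equation (12) yields
$$\int e\,d\nu\le\frac{2\sqrt{\lambda_\nu}\,D+L(L+2)^2\kappa^2\lambda_\nu}m.$$
For the uniform measure, $\lambda_\nu=2$ by (9), and we obtain (3). For the empirical measure of $u_1,\dots,u_K$, $\lambda_\nu=\lambda$ by (R2). Restricting the sum to $S$ and using $|S|\ge\alpha K$ gives (4). ∎

*Proof of Remark III.1.* Without merging, $D=D_0$ and $\operatorname{tr}N=m$. If $\Theta_j=0$, then $Y_j=0$. Otherwise, center $Y_j$ at $\operatorname{tr}G_j\ge\|\Theta_j\|_F^2$ instead of $\mu_j$. Since $|\mu_j-\operatorname{tr}G_j|\le D_0\|G_j\|_F$,
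$$\int(Y_j)_-\,d\nu\le\tfrac12(\lambda_\nu\kappa^2+D_0^2)(L+2)^2.$$
This bounds the left side of (3) by $C\alpha^{-17}\lambda/m$. For (4), use the empirical measure on $S$, for which $\lambda_\nu\le\lambda/\alpha$. The bound is the same. ∎

### 3. Proof of Theorem III.2

For $m\ge4$ and $\rho>0$,
$$d_{TV}(R/\sqrt\rho,\,R)\le\sqrt m\,|\rho-1|.\tag{13}$$
This is trivial when $\rho<1/2$. Otherwise, the Kullback–Leibler divergence of $\sqrt\rho\,R$ from $R$ is $\frac m2(\rho-1-\log\rho)\le\frac m2(\rho-1)^2$, and Pinsker's inequality applies.

Let $\rho(u)=\widehat\Delta^2(z)/(\sigma\Delta_M^2(z))$, which does not depend on the texture. Then
$$y=\sigma^{-1/2}\,\frac R{\sqrt{\rho(u)}}\,M^{1/2}u.$$
Integrating (13) over $u$ and using (3) proves (a).

For (b), condition on the data, on $S$ and on all the $u_k$. Independently for each $k\in S$, couple $R_k/\sqrt{\rho(u_k)}$ maximally with a variable $R_k'\sim\chi_m$. Put $R_k'=R_k$ for $k\notin S$, and for all $k$ outside the event of Lemma A.1.

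The $R_k'$ are conditionally i.i.d. $\chi_m$, hence independent of the $u_k$. So the $x_k$ are i.i.d. $N(0,M)$. The coupling failures are conditionally independent. By (4) and (13), their expected number is at most
$$n_0=C_\alpha|S|\big(m^{-1/2}+m^{3/2}/K\big),$$
where $n_0\ge m$. By Chernoff's bound, their number exceeds $2n_0$ with probability at most $e^{-m/3}$. ∎

## Appendix E. Proof of Theorem III.3

The upper bound follows from Theorem III.2(a), because $\eta\le1$. By (13), a distance estimator with mean relative error $\bar e$ gives a rule with $\eta\le\sqrt m\,\bar e$. It therefore suffices to prove the two lower bounds on $\mathcal R$.

Choose the textures so that every observation has unit norm. With respect to the uniform measure, an observation $v$ then has density
$$\det(\Omega)^{1/2}(v^T\Omega v)^{-m/2},\qquad\Omega=M^{-1}.$$

By Stirling's formula, the density of $\sqrt m\log(R^2/m)$ is bounded below on $[-1,1]$, uniformly in $m$. Hence, for independent $R,R'\sim\chi_m$ and real $t$,
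$$d_{TV}(R^2,e^tR^2)\ge c\min(1,\sqrt m\,|t|),\qquad\mathbb P\big(|\log(R^2/R'^2)|<|t|\big)\ge c\min(1,\sqrt m\,|t|).\tag{14}$$

### 1. The term $(1-\alpha)/\sqrt m$

Let $\delta=1-\alpha$ and $M_\delta^{-1}=I+\delta e_1e_1^T$, where $e_1$ is the first coordinate vector. The density of an observation from $M_\delta$ is
$$p_\delta(v)=\sqrt{1+\delta}\,(1+\delta v_1^2)^{-m/2}.$$

Fix the data and the rule. Given $v$, the rule produces one law for $\|y\|^2$. The target laws are those of $R^2/\sigma_0$ for $M=I$, and of $R^2/(\sigma_1(1+\delta v_1^2))$ for $M=M_\delta$. By the triangle inequality and (14),
$$\eta(I)+\eta(M_\delta)\ge c\inf_{t\in\mathbb R}\int\min(1,p_\delta)\,\min\big(1,\sqrt m\,|\log(1+\delta v_1^2)-t|\big)\,dv.$$

For large $m$, the sets $\{mv_1^2\le1\}$ and $\{2\le mv_1^2\le4\}$ both have measure at least $c$, and $p_\delta\ge e^{-2}$ on them. The values of $\log(1+\delta v_1^2)$ on these two sets are separated by at least $\delta/(2m)$. Any $t$ is thus at distance at least $\delta/(4m)$ from all the values on one of the sets. For all data, therefore,
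$$\eta(I)+\eta(M_\delta)\ge c\delta/\sqrt m.$$

Since $p_\delta\le\sqrt{1+\delta}$, the two laws of $v$ are within total variation $\delta/2$. Couple a $K$-sample from $I$ with one from $M_\delta$, maximally in each coordinate. By Markov's inequality, they differ in at most $\delta K$ places with probability at least $1/2$.

Under $I$, present the first sample. Under $M_\delta$, present the first sample on this event, and the second sample otherwise. Both choices are admissible at level $\alpha$, and the data coincide with probability at least $1/2$. Hence $\mathcal R\ge c\delta/\sqrt m$.

### 2. The term $\sqrt{m/K}$

No outliers are needed here. Draw $\Omega$ from the Wishart law $\mathcal W_m(K,I)$. Give the rule Gaussian data $x_k\sim N(0,\Omega^{-1})$, which are at least as informative as their directions. The posterior law of $\Omega$ is $\mathcal W_m(2K,V)$, where $V=(I+\sum_kx_kx_k^T)^{-1}$. Thus
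$$H=V^{-1/2}\Omega V^{-1/2}\sim\mathcal W_m(2K,I).$$

Apply the rule independently to two new unit observations $v,v'$, with outputs $y,y'$. Define
$$\xi=\log\frac{v^T\Omega v}{v^TVv}-\log\frac{v'^T\Omega v'}{v'^TVv'},\qquad T=\log\frac{y^T\Omega y}{y'^T\Omega y'}.$$
The difference $T-\xi=\log(y^TVy/y'^TVy')$ does not involve $\Omega$.

Let $f,f'$ be the unit vectors along $V^{1/2}v$ and $V^{1/2}v'$, so that $\xi=\log(f^THf/f'^THf')$. Given the data and $v,v',y,y'$, the density of $H$ is proportional to the $\mathcal W_m(2K,I)$ density multiplied by
$$\det(H)\,(f^THf)^{-m/2}\,(f'^THf')^{-m/2}.$$
This density is invariant under conjugation by the reflection exchanging $f$ and $f'$. So $\xi$ is conditionally symmetric, and
$$\mathbb E\big[\operatorname{sgn}(\xi)\operatorname{sgn}(T-\xi)\big]=0.$$

Suppose instead that, given $\Omega$ and the data, $y$ and $y'$ were exactly independent $N(0,M/\sigma)$ vectors. Then $T$ would be distributed as $\log(R^2/R'^2)$, independently of $\xi$. The same expectation would equal $-\mathbb P(|T|<|\xi|)$, for every $\sigma$. Comparing the two laws of $(y,y')$ and using (14), we get
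$$4\,\mathbb E\,\eta(M)\ge c\,\mathbb E\min(1,\sqrt m\,|\xi|).\tag{15}$$

It remains to bound $|\xi|$ from below. Write $v\propto\Omega^{-1/2}u$ and $v'\propto\Omega^{-1/2}u'$, with $u,u'$ uniform and independent of $\Omega$ and the data. Then
$$\xi=\log\frac{u'^T\Gamma u'}{u^T\Gamma u},\qquad\Gamma=2K\,\Omega^{-1/2}V\Omega^{-1/2},$$
and $\Gamma$ has the same spectrum as $(H/2K)^{-1}$.

The sum of the squared off-diagonal entries of $H/2K$ is a Gaussian polynomial of degree four, with mean $m(m-1)/(2K)$. By hypercontractivity and the Paley–Zygmund inequality, it exceeds half its mean with probability at least $c$. Since $K/m$ is large, the spectrum of $H/2K$ lies in $[1/2,2]$ with probability at least $1-2e^{-cK}$.

Both events hold together with probability at least $c$. On their intersection, the eigenvalues of $H/2K$ have a centered sum of squares at least $cm^2/K$. The same holds for $\Gamma$, because inversion is bi-Lipschitz on $[1/2,2]$.

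For such a $\Gamma$, (9) shows that $Z=u'^T\Gamma u'-u^T\Gamma u$ satisfies $\mathbb EZ^2\ge c/K$ and $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. Moreover, $|\xi|\ge|Z|/2$. A second use of the Paley–Zygmund inequality gives $|\xi|\ge c/\sqrt K$ with probability at least $c$. Substituting in (15) yields $\mathcal R\ge c\sqrt{m/K}$. ∎
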